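# Nonlinear Placement Games for Multicluster Systems: Universality and the Limits of Nash Equilibrium Tracking

Claude

*Autonomous unpublished manuscript*

***Abstract*—In nonlinear placement, each cluster of agents positions its center to minimize a weighted sum of link costs to leaders and other clusters. Among even, strictly convex, differentiable link costs, this article determines those for which a Nash equilibrium (NE) can be tracked on every directed link graph rooted at the leaders. The workspace is a cube in coordinates adapted to the cost. If the cost is a sum of one-dimensional costs, the NE is unique, and a local law tracks it in finite time when the leaders have bounded speed. Every other cost admits, in a large enough cube, a game with one feedback link whose NEs no continuous trajectory can track. Every other cost also makes approximate NEs PPAD-hard at a constant accuracy. In dimension at least two, the square is the only function of Euclidean distance of the first kind, up to constants. The cause is a universality theorem for acyclic networks. For the cost $\|v\|^p$ with $1<p<\infty$ and $p\ne2$, in dimension at least two, and with static leaders at the vertices of a polytope, it states that a cluster can approximate any continuous polytope-valued function of the other leaders' positions in the polytope.**

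***Index Terms*—Directed graphs, Nash equilibrium (NE) seeking, nonlinear placement, PPAD, universal approximation.**

## I. Introduction

Nonlinear placement asks for positions of linked points that minimize a convex function of the link lengths. It models warehouse location, circuit layout, and sensor deployment [1, Sec. 8.7]. Huang *et al.* [2] posed it as a time-varying game among clusters of mobile agents and gave a distributed law that tracks the NE with zero error. Later studies treat Euler–Lagrange agents [3] and placement with shared constraints [4].

Two restrictions are built into [2]. The cost of a link of length $z$ is $h(z)=z^2$, and the clusters form a hierarchy in which each responds only to leaders and earlier clusters. That work names $h(z)=z$ and $h(z)=z^4$ as alternatives and leaves general $h$ open. One might expect neither restriction to matter, because the players only attract one another and each solves a convex problem. We show that this expectation fails for every nonquadratic, strictly convex, differentiable radial cost in dimension two or more.

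Games of the same form occur in opinion formation, with quadratic costs [5], scalar convex costs [6], and vector convex costs on symmetric networks [7]. These works study the price of anarchy. For finite metric spaces, Lolakapuri *et al.* [8] prove PLS-hardness and give an efficient algorithm for products of paths. Sheffield and Smart [9] show that vector-valued discrete $\infty$-harmonic extensions need not be unique. Topological obstructions to learning in static games are given in [10], [11]. Universal approximation is known for resistive networks that contain amplifiers [12]. A placement network has no such component, so amplification and sign reversal must be built from attraction alone.

The main contributions are as follows. Unless stated otherwise, the link cost is even, strictly convex, and differentiable, and every cluster is reachable from a leader.

1) The hierarchies of [2] are universal. In dimension at least two, if the cost does not split over complementary subspaces and the workspace is large enough, they approximate all continuous maps into a fixed ball (Theorem 2). For $\|v\|^p$ with $1<p<\infty$ and $p\neq2$, they approximate all continuous maps into the convex hull of the static leaders (Theorem 3).

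2) We characterize the costs that permit tracking on all directed link graphs, in cubes adapted to the cost. They are exactly the separable ones (Theorems 1 and 4). For every other cost, one feedback link in a suitable hierarchy defeats all controllers, including centralized ones. For the power costs above, the unavoidable error can be made arbitrarily close to half the workspace diameter.

3) For each fixed nonseparable cost and each large enough cube, computing an approximate NE is PPAD-hard (Theorem 5). This result and the impossibility of tracking also hold for $h(z)=z$ in the plane.

Sections II and III give preliminaries and the problem. Section IV proves the results, Section V works out an example, and Section VI concludes.

## II. Preliminaries

### A. Notation

The Euclidean and maximum norms are $\|\cdot\|$ and $\|\cdot\|_\infty$. The closed ball of radius $r$ about the origin is $B_r$, and $e_1$ is the first coordinate vector. Spaces $C(K,\mathbb R^m)$ of continuous maps carry the uniform norm. We write $\operatorname{sat}(s)=\max\{-1,\min\{1,s\}\}$, and sgn acts componentwise. Polytopes are compact and convex and have nonempty interior.

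### B. Graph Theory

The nodes of a *link graph* are finitely many leaders and $n$ clusters. Cluster $k$ assigns weights $\omega_{sk}\ge0$ to the nodes $s\ne k$, with $\sum_s\omega_{sk}=1$. There is a link from $s$ to $k$ if $\omega_{sk}>0$, and $s$ is then a neighbor of $k$. The graph is *unweighted* if each cluster gives equal weights to its neighbors. It is a *hierarchy* if it has no directed cycle.

### C. Known Results

*Fact 1 (Sternberg [13], applied to $T^{-1}$):* Let $T$ be $C^\infty$ near $0\in\mathbb R^m$, with $T(0)=0$ and $DT(0)=2I$. There is a smooth diffeomorphism $\psi$ between neighborhoods of $0$ with $\psi(0)=0$, $D\psi(0)=I$, and $T(\psi(x))=\psi(2x)$ for small $x$.

*Fact 2 (Hornik [14]):* If $\sigma:\mathbb R\to\mathbb R$ is continuous, bounded, and nonconstant, then the functions $\sigma(w^{\mathrm T}y+b)$ span a dense subspace of $C(K,\mathbb R)$ for every compact $K\subset\mathbb R^d$.

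*Fact 3 (Mazur, see [15]):* A continuous convex function on a separable Banach space is Gâteaux differentiable on a dense set.

*Fact 4 (Deligkas et al. [16]):* The following problem, Pure-Circuit, is PPAD-complete. Each variable is the output of exactly one gate, and each gate involves three distinct variables. One must assign values in $\{0,1,\bot\}$ that satisfy two types of gates.

- A NOR gate outputs $1$ if both inputs are $0$, and outputs $0$ if some input is $1$.
- A PURIFY gate has one input and two outputs. At least one output lies in $\{0,1\}$, and an input in $\{0,1\}$ is copied to both outputs.

## III. Nonlinear Placement Game

In [2], the agents of cluster $k$ keep prescribed displacements $q_i^k-q_j^k=d_{ij}^k$. Their positions are therefore $q_i^k=z_k+\delta_i^k$, where $z_k\in\mathbb R^m$ is the center and $\delta_i^k$ is the average of $d_{ij}^k$ over $j$. We take the centers as the decision variables and write $z_s$ for the position of any node $s$. All nodes lie in a polytope $\Omega$, the workspace. Cluster $k$ minimizes

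$$J_k(z)=\sum_s\omega_{sk}H(z_k-z_s),\qquad z_k\in\Omega. \tag{1}$$

The problem of [2] is the case of a hierarchy with $H(v)=\|v\|^2$.

*Assumption 1:* The link cost $H:\mathbb R^m\to\mathbb R$ is even, strictly convex, and differentiable.

*Assumption 2:* Every cluster can be reached from a leader along links.

Assumption 2 is part of the definition of a game throughout. An *$\varepsilon$-NE* is a profile at which no cluster can lower its cost by more than $\varepsilon$, and an NE is a $0$-NE. An NE exists whenever $H$ is convex [17]. Under Assumption 1, a hierarchy has a unique NE, which is obtained cluster by cluster and is continuous in the leaders' positions.

*Tracking Problem:* Let the leaders move, and let $\mathrm{NE}(t)$ be the set of NEs at time $t$. Find a continuous trajectory $z(t)$ with zero *tracking error*, defined as

$$\limsup_{t\to\infty}\ \min_{\tilde z\in \mathrm{NE}(t)}\ \max_k\|z_k(t)-\tilde z_k\|. \tag{2}$$

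Call $H$ *decomposable* if $\mathbb R^m=W_1\oplus W_2$ for nonzero subspaces such that

$$H(v+w)+H(0)=H(v)+H(w),\qquad v\in W_1,\ w\in W_2. \tag{3}$$

Repeated splitting writes $H$ as a sum of indecomposable blocks. We fix a splitting with as many blocks as possible and use linear coordinates adapted to it, with a largest block first. A *cube* is a set $[-R,R]^m$ in these coordinates. The cost is *separable* if all blocks are one-dimensional. On a cube, game (1) splits into independent games, one for each block.

*Lemma 1:* Let $H(v)=h(\|v\|)$ satisfy Assumption 1, with $m\ge2$.

1) If $h(z)=h(0)+cz^2$, then $H$ is separable. Otherwise $H$ is indecomposable.
2) Unconstrained best responses lie in the convex hull of the neighbors, and unconstrained NEs lie in the convex hull of the leaders. Hence the constraint $z_k\in\Omega$ does not change the NEs.

*Proof:* Quadratic costs are separable. Conversely, (3) and evenness give $H(v+w)=H(v-w)$. Since $h$ is strictly increasing, $W_1\perp W_2$. Then (3) says that $h(\sqrt s)-h(0)$ is additive in $s$, so it is linear.

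Projection onto the convex hull of the neighbors shortens every link, which proves the claim on best responses. Suppose that at an NE some linear functional has a larger maximum on the clusters than on the leaders. By Assumption 2, a maximizing cluster has a neighbor with a smaller value. Its gradient then has a positive component along the functional, a contradiction. ■

## IV. Main Results

### A. Tracking With Separable Costs

We first treat the tractable case, using a sign law in the spirit of [18]:

$$\dot z_k=-\beta\operatorname{sgn}\Big(\sum_s\omega_{sk}\nabla H(z_k-z_s)\Big). \tag{4}$$

It requires only the displacements of a cluster from its neighbors.

*Theorem 1:* Let $H$ be separable and satisfy Assumption 1, and let $\Omega$ be a cube. Every game has a unique NE $\tilde z$, which is $1$-Lipschitz in the leaders' positions for $\|\cdot\|_\infty$. If the leaders' trajectories are $\bar v$-Lipschitz in this norm and $\beta>\bar v$, then every Filippov solution of (4) satisfies $z(t)=\tilde z(t)$ for

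$$t\ge\|z(0)-\tilde z(0)\|_\infty/(\beta-\bar v).$$

*Proof:* The coordinates decouple, so let $m=1$ and put $g_k=\partial J_k/\partial z_k$. A best response lies between the extreme neighbors. Hence NEs are the common zeros of the $g_k$.

Let $z,z'$ be two profiles, including the leaders. Suppose that $e=\max_k(z_k-z_k')$ exceeds the same maximum over the leaders. By Assumption 2, some cluster $k$ attains $e$ and has a neighbor that does not. Since $H'$ is strictly increasing,

$$g_k(z)>g_k(z'). \tag{5}$$

Two NEs cannot satisfy (5). This gives uniqueness and the Lipschitz bound.

Now put $e(t)=\max_k(z_k(t)-\tilde z_k(t))$. For almost every $t$, the derivative of $e$ equals that of every term attaining the maximum. If $e(t)>0$, then (5) provides such a term with $g_k(z(t))>0$. Hence $\dot e\le-\beta+\bar v$. The same argument applies to $\max_k(\tilde z_k-z_k)$. ■

*Remark 1:* Law (4) can be run by individual agents on the shifted positions $q_i^k-\delta_i^k$. One agent in each cluster uses the links of the cluster, and the others use a connected graph inside it. This is again a separable game, and its NE is the desired formation.

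*Remark 2:* With static leaders, approximate NEs can be found by monotone ascent, as in [8]. In each coordinate, start all clusters at $-R$, and raise a cluster by $\delta$ whenever its $g_k$ remains nonpositive after the move. Such a move cannot increase any other $g_j$. After at most $2Rn/\delta$ moves, every cluster is within $\delta$ of its best response.

### B. Universality of Hierarchies

Place static leaders, called *anchors*, at the vertices of $\Omega$. Consider unweighted hierarchies with $\ell$ further leaders $y_1,\dots,y_\ell\in\Omega$, called *inputs*, and with one cluster designated as the *output*. The NE position of the output is a continuous *placement map* $\Omega^\ell\to\Omega$. Let $\mathcal C_\ell$ be the uniform closure of the set of placement maps.

*Theorem 2:* Let $m\ge2$, and let $H$ be indecomposable and satisfy Assumption 1. There is $R_0$ such that every polytope $\Omega\supset B_{R_0}$ admits $\rho>0$ with the following property: for every $\ell$, the set $\mathcal C_\ell$ contains all continuous maps $\Omega^\ell\to B_\rho$.

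The proof first builds every linear map for small displacements, including amplifiers. Iterating an amplifier then supplies both a nonlinearity and displacements of fixed size. The next lemma needs only Assumption 1.

*Lemma 2:* The classes $\mathcal C_\ell$ are closed under composition. Each is convex and contains the maps $y\mapsto y_i$ and all constants in $\Omega$. Moreover, let $f_u\in\mathcal C_\ell$ depend continuously on a parameter $u$ in a compact metric space with a probability measure $\nu$. Then $\mathcal C_\ell$ contains

$$y\mapsto\arg\min_{x\in\Omega}\int H(x-f_u(y))\,d\nu(u). \tag{6}$$

*Proof:* Outputs of hierarchies can serve as inputs of another hierarchy, and uniform continuity extends composition to the closures. A cluster with one neighbor copies it, which gives the inputs and the vertices.

For (6), approximate $\nu$ weakly by the empirical measure of points $u_1,\dots,u_j$. Approximate each $f_{u_i}$ by a separate hierarchy, and link a new cluster to the $j$ outputs. Its cost converges to the integral in (6), uniformly in $(x,y)$. The limit has a unique minimizer for each $y$, so the minimizers converge uniformly by compactness.

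The function $H(x-a)+H(x-b)$ is strictly convex and invariant under $x\mapsto a+b-x$, so its minimizer is $(a+b)/2$. Thus the closed set $\mathcal C_\ell$ is midpoint convex, hence convex. In particular it contains all constants in $\Omega$. ■

For the rest of this subsection, assume the hypotheses of Theorem 2. Let $\mathcal D$ be the set of even, smooth, compactly supported probability densities on $\mathbb R^m$. For $\mu\in\mathcal D$, put

$$H_\mu=H*\mu,\qquad A_\mu=\nabla^2H_\mu(0).$$

The function $H_\mu$ is smooth, even, and strictly convex. For $e\neq 0$, the distribution $\partial_e^2H$ is a nonnegative measure, and strict convexity gives it full support. Hence $A_\mu$ is positive definite.

Fix $\mu_0\in\mathcal D$. A linear change of coordinates affects only $R_0$ and $\rho$, so for this proof we may assume $A_{\mu_0}=I$.

*Lemma 3:* The matrices $A_\mu$ generate the algebra $\mathbb R^{m\times m}$.

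*Proof:* The generated algebra contains $I$ and is closed under transposition. By the double commutant theorem, it suffices to show that any $C$ commuting with all $A_\mu$ is scalar. We may treat the symmetric and skew parts of $C$ separately.

The distribution $\nabla^2H$ is even, and $\mathcal D$ spans the even test functions. Therefore $C$ commutes with $\nabla^2H$, and hence with $\nabla^2H_\mu(x)$ for all $\mu$ and $x$.

Suppose that $C$ is symmetric and not scalar, and let $W$ be an eigenspace. The mixed second derivatives of $H_\mu$ between $W$ and $W^\perp$ vanish, so $H_\mu$ satisfies (3). Letting $\mu$ concentrate at $0$ shows that $H$ is decomposable, a contradiction.

Suppose that $C$ is skew and nonzero. By the preceding case, $C^2$ is a nonzero scalar, so $C$ is invertible. The symmetric trilinear form $B=D^3H_\mu(x)$ satisfies $B(Cu,v,w)=-B(u,Cv,w)$. Consequently,

$$B(Cu,v,w)=-B(u,Cv,w)=B(u,v,Cw)=-B(Cu,v,w),$$

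and $B=0$. Every $H_\mu$ is then quadratic, and so is $H$. A quadratic cost is decomposable when $m\geq2$, again a contradiction. ■

Put $P_\mu=(I+A_\mu)^{-1}A_\mu$. Let $\mathcal P$ be the smallest set of matrices that contains all $P_\mu$ and all $tI$ with $0\le t\le1$, and is closed under

$$(M,X,Y)\mapsto MX+(I-M)Y. \tag{7}$$

Thus $\mathcal P$ is convex and is closed under products and under $M\mapsto I-M$. For scalar functions, these last two operations were studied by von Neumann and Jewett [19], and they never leave $[0,1]$. Noncommuting matrices behave differently.

*Lemma 4:* $\mathcal P=\mathbb R^{m\times m}$.

*Proof:* The closure $\bar{\mathcal P}$ is also closed under (7). Let $f:[0,1]\to[0,1]$ be continuous. Starting from the matrices $f(i/j)I$, repeated use of (7) with $M=P_\mu$ produces the Bernstein polynomial

$$\sum_{i=0}^j f(i/j)\binom ji P_\mu^i(I-P_\mu)^{j-i}.$$

Since $P_\mu$ is symmetric with spectrum in $(0,1)$, these converge to $f(P_\mu)$. Hence $\bar{\mathcal P}$ contains every spectral projection of every $A_\mu$.

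By Lemma 3, two such projections $E,F$ do not commute. Then $X=EF(I-E)\ne0$, because $X=0$ would make $EF=EFE$ symmetric. With $S=XX^{\mathrm T}$, we have

$$EF(I-E)(I-F)E=-S. \tag{8}$$

So $\bar{\mathcal P}$ contains $-S$ and $I+S$. Let $\lambda>0$ be the largest eigenvalue of $S$, with spectral projection $\Pi$. For $t\ge0$ and large $j$, the matrix $t(1+\lambda)^{-j}(I+S)^j$ lies in $\bar{\mathcal P}$, and it tends to $t\Pi$. Multiplying by $-S$ gives all negative multiples of $\Pi$ as well.

The set $\{M:\mathbb RM\subset\bar{\mathcal P}\}$ is therefore nonzero. It is a subspace by convexity, and it is stable under multiplication by $\bar{\mathcal P}$ on both sides. By Lemma 3, it is a two-sided ideal of the simple algebra $\mathbb R^{m\times m}$, so it is the whole algebra. Finally, a dense convex subset of a finite-dimensional space is the whole space. ■

A *gate* is an element of some $\mathcal C_\ell$ that vanishes at $0$ and is smooth near $0$. Compositions and convex combinations of gates are gates.

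*Lemma 5:* There is $R_0$ such that, if $\Omega\supset B_{R_0}$, every $m\times m$ matrix is the derivative at $0$ of a gate with one input.

*Proof:* For $0<\theta<1$, define

$$\Gamma_\mu(a,b)=\arg\min_{x\in\Omega}\big[H_\mu(x-\theta a)+H_{\mu_0}(x-\theta b)\big].$$

Suppose that $(1-\theta)\Omega$ contains the supports of $\mu$ and $\mu_0$. For $u$ in these supports, $\theta a+u$ and $\theta b+u$ are convex combinations of an input and a constant in $\Omega$. Hence $\Gamma_\mu\in\mathcal C_2$ by Lemma 2. Evenness gives $\Gamma_\mu(0,0)=0$. By the implicit function theorem, $\Gamma_\mu$ is a gate with derivative $\theta(P_\mu,I-P_\mu)$.

Fix a finite expression for $M\in\mathcal P$ in terms of (7), and define $G_M(a,b)$ recursively. Assign $ta+(1-t)b$ to $tI$, assign $\Gamma_\mu$ to $P_\mu$, and assign $G_Z(G_X,G_Y)$ to $ZX+(I-Z)Y$. The derivative of $G_M$ at $0$ is a polynomial in $\theta$ that does not depend on $\Omega$. By induction, its value at $\theta=1$ is $(M,I-M)$.

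By Lemma 4, there are finitely many $M_i\in\mathcal P$ whose convex hull contains all matrices of norm at most $3$. Choose $\theta<1$ so that the derivative of each $G_{M_i}(\cdot,0)$ is within $1$ of $M_i$. The convex hull of these derivatives contains all matrices of norm at most $2$. Only finitely many densities occur, so we can choose $R_0$ such that $(1-\theta)B_{R_0}$ contains their supports. Convex combinations of the gates now realize every matrix of norm at most $2$, and compositions realize all matrices. ■

*Proof of Theorem 2:* Put $K=\Omega^\ell$ and

$$\mathcal T=\{f\in C(K,\mathbb R^m):\ \operatorname{dist}(tf,\mathcal C_\ell)=o(t)\text{ as }t\downarrow0\}.$$

This set is closed. Since $\mathcal C_\ell$ is convex and contains $0$, the set $\mathcal T$ contains $\mathcal C_\ell$ and is closed under addition. Let $g_t\in\mathcal C_\ell$ satisfy $g_t=tf+o(t)$, and let $G$ be a gate with derivative $M$. Then $G\circ g_t=tMf+o(t)$. By Lemma 5, $M\mathcal T\subset\mathcal T$ for every matrix $M$. It follows that $\mathcal T=\mathcal T_0^m$ for a closed linear subspace $\mathcal T_0\subset C(K,\mathbb R)$. By Lemma 2, $\mathcal T_0$ contains all affine functions.

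Take a gate $T:\Omega\to\Omega$ with $DT(0)=2I$, and let $\psi$ be given by Fact 1. For $x\in\mathbb R^m$, the value

$$\Psi(x)=T^j\big(\psi(2^{-j}x)\big)$$

is the same for all large $j$. This defines a continuous map $\Psi:\mathbb R^m\to\Omega$ that equals $\psi$ near $0$. We claim that

$$f\in\mathcal T\ \Longrightarrow\ \Psi\circ f\in\mathcal C_\ell. \tag{9}$$

Choose $g_j\in\mathcal C_\ell$ with $g_j=2^{-j}f+o(2^{-j})$. Then $f_j=2^j\psi^{-1}\circ g_j$ tends uniformly to $f$. Hence the maps $T^j\circ g_j=\Psi\circ f_j$, which lie in $\mathcal C_\ell$, tend uniformly to $\Psi\circ f$. This proves (9).

The function $\sigma(s)=e_1^{\mathrm T}\Psi(se_1)$ is continuous and bounded, and $\sigma'(0)=1$. By (9) and $\mathcal C_\ell\subset\mathcal T$, we have $\sigma\circ\varphi\in\mathcal T_0$ for every $\varphi\in\mathcal T_0$. Fact 2 now gives $\mathcal T=C(K,\mathbb R^m)$.

Choose $\rho$ so small that $\Psi\circ\psi^{-1}$ is the identity on $B_\rho$. Every continuous $f:K\to B_\rho$ equals $\Psi\circ(\psi^{-1}\circ f)$, which lies in $\mathcal C_\ell$ by (9). ■

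### C. Exact Expressive Power of Power Costs

For powers of the distance, the ball $B_\rho$ can be replaced by the whole workspace.

*Theorem 3:* Let $m\ge2$ and $H(v)=\|v\|^p$, with $1<p<\infty$ and $p\ne2$. For every polytope $\Omega$ and every $\ell$,

$$\mathcal C_\ell=C(\Omega^\ell,\Omega).$$

*Proof:* After a translation and a dilation, Theorem 2 applies by Lemma 1. Put $K=\Omega^\ell$. The closed convex set $\mathcal C_\ell$ then has $0$ as an interior point in $C(K,\mathbb R^m)$. Let $\gamma$ be its gauge, so that $\mathcal C_\ell=\{\gamma\le1\}$.

Suppose the conclusion fails. Then the maps $f$ with $f(K)\subset\operatorname{int}\Omega$ and $\gamma(f)>1$ form a nonempty open set. By Fact 3, $\gamma$ has a Gâteaux derivative $\Lambda$ at one such $f$. By homogeneity, $\Lambda$ is also the derivative at $g=f/\gamma(f)$, and it satisfies $\Lambda\le\gamma$ and $\Lambda(g)=1$. We will show that the vector measure $\Lambda$ is supported at a single point.

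Fix weights, and let $M(v_1,\dots,v_j)$ be the unconstrained best response to $v_1,\dots,v_j$, applied pointwise to maps. If all $\Lambda(v_i)<0$, then $g+tv_i\in\mathcal C_\ell$ for small $t>0$. By Lemmas 1 and 2,

$$g+tM(v_1,\dots,v_j)=M(g+tv_1,\dots,g+tv_j)\in\mathcal C_\ell.$$

Hence $\Lambda(M(v_1,\dots,v_j))\le0$. If all $\Lambda(v_i)=0$, apply this to $v_i-\delta g$ and to $-v_i-\delta g$, and let $\delta\downarrow0$. Since $M$ is odd, we find that $\ker\Lambda$ is closed under $M$.

Because $m\ge2$, some constant unit vector $e$ lies in $\ker\Lambda$. Put $A=\nabla^2H(e)$, which is positive definite. For $v\in\ker\Lambda$, let $x_t$ be the best response to $e,-e,v$ with weights proportional to $1,1,t$. As $t\downarrow0$, we have $x_t\to0$, and the first-order condition gives $x_t/t\to(2A)^{-1}\nabla H(v)$ uniformly. Therefore

$$\Lambda(v)=0\ \Longrightarrow\ \Lambda\big(A^{-1}\|v\|^{p-2}v\big)=0. \tag{10}$$

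Suppose that the support of $\Lambda$ meets two disjoint open sets $U_1,U_2$. Choose $w$ supported in $U_2$ with $\Lambda(w)=1$. For a continuous $\varphi\ge0$ supported in $U_1$, define $a,b\in\mathbb R^m$ by

$$a^{\mathrm T}x=\Lambda(\varphi x),\qquad b^{\mathrm T}x=\Lambda(\varphi^{p-1}A^{-1}x).$$

Apply (10) to $v=\varphi x-(a^{\mathrm T}x)w$. The two terms have disjoint supports, so for a constant $c$,

$$\|x\|^{p-2}\,b^{\mathrm T}x=c\,|a^{\mathrm T}x|^{p-1}\operatorname{sgn}(a^{\mathrm T}x),\qquad x\neq0.$$

If $b\ne0$, comparing zero sets shows that $a$ and $b$ are nonzero and parallel. Since $p\ne2$, the ratio $|a^{\mathrm T}x|/\|x\|$ is then constant off a hyperplane, which is impossible for $m\ge2$. Thus $b=0$ for every $\varphi$. So $\Lambda$ vanishes on $U_1$, a contradiction.

Hence $\Lambda$ is supported at one point $y_0$. The constant map $\bar f\equiv f(y_0)$ lies in $\mathcal C_\ell$, and so $\gamma(f)=\Lambda(f)=\Lambda(\bar f)\le1$. This contradicts the choice of $f$. ■

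*Remark 3:* Both exclusions are necessary. Placement maps are affine when $p=2$, and they are $1$-Lipschitz when $m=1$. In all the remaining cases, containment in the convex hull is the only restriction on their uniform limits.

### D. Impossibility of Tracking and Computational Hardness

We now introduce feedback, under the following assumption.

*Assumption 3:* Either $H$ satisfies Assumption 1 and is not separable, or $m=2$ and $H(v)=\|v\|$.

In the first case, we work in the first block and set the leaders' other coordinates to zero. Every $\varepsilon$-NE projects to an $\varepsilon$-NE of that block. We may therefore assume in the proofs that $H$ is indecomposable with $m\ge2$.

We use four maps with arguments in $[-1,1]$:

$$F_0(s,u)=\operatorname{sat}(2s+2u),\qquad F_\pm(s)=\operatorname{sat}(4s\pm2),$$
$$F_{\mathrm N}(s,s')=\operatorname{sat}\big(-1-F_+(s)-F_+(s')\big).$$

*Lemma 6:* Let Assumption 3 hold, and let $\Omega$ be a large enough cube. There are rational $\rho,\varepsilon>0$ and a closed set $U$ with $[-\rho,\rho]e_1\subset U\subset\Omega$ such that the following holds, where $\pi(x)=\operatorname{sat}(e_1^{\mathrm T}x/\rho)$. For each of the four maps $F$, there is an unweighted hierarchy, with inputs and static leaders, whose output is reachable from a static leader and whose $\varepsilon$-NEs satisfy:

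1) the output $x$ lies in $U$ for all inputs in $\Omega$;
2) if the inputs $y_i$ lie in $U$, then $\pi(x)$ is within $1/8$ of $F$ evaluated at the numbers $\pi(y_i)$.

*Proof:* It suffices to treat exact NEs, with error at most $1/16$ and with the output in the interior of $U$ relative to $\Omega$. Compactness then provides $\varepsilon$. Reachability follows from 2). Indeed, without it, equal inputs would be copied to the output, whereas none of the four maps is within $1/8$ of the identity on equal arguments.

Under Assumption 1, take $U=\Omega$ and apply Theorem 2 to $\rho F(\pi(y_1),\dots)e_1$.

Now let $H$ be the planar Euclidean norm, and put $\rho=1$. We use the classical four-point Fermat problem [20]. Consider a cluster with cost proportional to

$$W(\|x-a\|+\|x-b\|)+\|x-y\|+\|x-y'\|, \tag{11}$$

where $a,b$ are static leaders and $W\ge1$ is an integer. Equal weights are obtained by using $W$ copying clusters for each of $a$ and $b$.

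Suppose that $y,y'$ lie strictly on opposite sides of the line $ab$, and that $[y,y']$ crosses this line at $x_0$. We claim that the unique minimizer of (11) is the point of $[a,b]$ nearest to $x_0$. If $x_0\in[a,b]$, this follows from the triangle inequality. If $x_0$ lies beyond $b$, then $b$ is interior to the triangle $ayy'$. The unit vectors from $b$ to its vertices form angles $\vartheta_i$, each less than $180^\circ$, and their sum has squared norm $1-8\prod_i\cos(\vartheta_i/2)<1$. So $b$ is the unique minimizer for $W=1$, and hence for all $W\ge1$.

The four maps are compositions of maps $\operatorname{sat}(\kappa-c\xi)$, where $\xi=(s+s')/4$ and $c>0$. We realize such a map from the inputs $(s,0)$ and $(s',0)$ with five clusters of type (11). For a large integer $L$, put $\tau=(\kappa+2cL)/(1+3c)$ and $d=3(L-\tau)/(L-\xi)$.

| $y$ | $y'$ | Segment $[a,b]$ | Position |
|---|---|---|---|
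| $(s,0)$ | leader $(0,-2)$ | $[-1,1]\times\{-1\}$ | $(s/2,-1)$ |
| $(s',0)$ | leader $(0,-6)$ | $[-1,1]\times\{-3\}$ | $(s'/2,-3)$ |
| cluster 1 | cluster 2 | $[-1,1]\times\{-2\}$ | $(\xi,-2)$ |
| cluster 3 | leader $(L,1)$ | $\{\tau\}\times[-2,0]$ | $(\tau,1-d)$ |
| cluster 4 | leader $(\kappa-cL,1)$ | $[-1,1]\times\{0\}$ | $(\operatorname{sat}(\kappa-c\xi),0)$ |

As $L\to\infty$, we have $\tau/L\to2c/(1+3c)\in(0,1)$ and $d\to3(1+c)/(1+3c)\in(1,3)$. So all crossing conditions hold for large $L$. The last row follows from $\tau-(\kappa-cL)=3c(L-\tau)$.

For inputs near $[-1,1]e_1$, the opposite-side conditions persist throughout the four hierarchies. All positions are then continuous in the inputs and independent of $W$. This gives a closed neighborhood $U$ of the segment on which the error is at most $1/16$.

For arbitrary $y,y'\in\Omega$, comparison with $x=a$ shows that any minimizer of (11) satisfies

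$$\|x-a\|+\|x-b\|-\|a-b\|\le2\operatorname{diam}(\Omega)/W.$$

A large $W$ therefore keeps the output in the interior of $U$. ■

*Theorem 4:*

1) Let Assumption 3 hold, and let $\Omega$ be a large enough cube. There is an unweighted game whose link graph becomes acyclic when one link is deleted, with the following property. All leaders are static except one, which follows $\rho\sin(\nu t)e_1$, with $\rho$ as in Lemma 6. For every $\nu>0$, every continuous trajectory has tracking error at least $7\rho/8$.
2) Let $H$ be as in Theorem 3, let $\Omega$ be any polytope of diameter $D$, and let $\eta>0$. There is a game of the same kind in which the moving leader oscillates with amplitude at most $\eta$ and, at every frequency, every continuous trajectory has tracking error at least $D/2-\eta$.

*Proof:* Take the hierarchy for $F_0$, and let its second input be the moving leader. Replace its first input by a cluster whose only neighbor is the output. This is the feedback link. Use the same cluster as the input of the hierarchies for $F_+$ and $F_-$, and let $r_+$ and $r_-$ be the first coordinates of their outputs.

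At any NE, the new cluster coincides with the output of the first hierarchy, so it lies in $U$. Let $s$ be its image under $\pi$, and put $u=\sin\nu t$. Lemma 6 gives

$$|s-\operatorname{sat}(2s+2u)|\le1/8. \tag{12}$$

If $s\in[-3/4,-1/4]$, the saturation in (12) is inactive, and $2u\ge-s-1/8>0$. If $u=-1$, then (12) forces $s\le-7/8$. Together with the symmetric statements, this yields two properties of every NE.

- If $u\le0$, then $|r_+|\ge7\rho/8$, and $r_+<0$ exactly when $s<-3/4$. The latter holds at $u=-1$.
- If $u\ge0$, then $|r_-|\ge7\rho/8$, and $r_->0$ exactly when $s>3/4$. The latter holds at $u=1$.

Suppose that a continuous trajectory stays at distance less than $7\rho/8$ from $\mathrm{NE}(t)$ while $u$ increases from $-1$ to $1$. Its coordinate $r_+$ starts negative and cannot vanish while $u\le0$. Its coordinate $r_-$ ends positive and cannot vanish while $u\ge0$. At $u=0$, it therefore has $r_+<0<r_-$. A nearest NE has the same signs, which requires both $s<-3/4$ and $s>3/4$. This contradiction applies to every period and proves 1).

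For 2), apply a rigid motion so that $\pm(D/2)e_1\in\Omega$. Put $\rho=D/2$, $U=\Omega$, and $\alpha=\min\{\eta,\rho/8\}$. Let the moving leader follow $\alpha\sin(\nu t)e_1$, and read its position through $\operatorname{sat}(e_1^{\mathrm T}x/\alpha)$. By Theorem 3, the three required maps can be realized with position error at most $\alpha$. The same argument then applies with $\rho-\alpha$ in place of $7\rho/8$. ■

*Remark 4:* Theorem 4 allows unbounded speeds, global information, and knowledge of the future. Its second part is sharp for centrally symmetric workspaces, since clusters that stay at the center have error at most $D/2$. In the worst case over networks, no controller does better than standing still.

*Corollary 1:* Under Assumption 1, the following are equivalent.

1) $H$ is separable.
2) Every game on every cube has a unique NE.
3) The tracking problem is solvable for every game on every cube and all Lipschitz leader motions.

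For $H(v)=h(\|v\|)$ with $m\ge2$, they hold if and only if $h(z)=h(0)+cz^2$.

*Proof:* Theorem 1 gives 1) $\Rightarrow$ 2). The NE correspondence has a compact graph, so it is continuous when single-valued. This gives 2) $\Rightarrow$ 3). Theorem 4 gives 3) $\Rightarrow$ 1), and Lemma 1 gives the last claim. ■

*Theorem 5:* Let Assumption 3 hold, and let $\Omega$ be a large enough cube with rational vertices. There are $\varepsilon>0$ and a fixed set of static leaders for which finding an $\varepsilon$-NE is PPAD-hard, even on unweighted link graphs of bounded in-degree. If $H$ is also a polynomial with rational coefficients, such as $\|v\|^4$, the problem is PPAD-complete.

*Proof:* Take an instance of Pure-Circuit. Give the output variable of each NOR gate a copy of the hierarchy for $F_{\mathrm N}$. Give the two output variables of each PURIFY gate copies of the hierarchies for $F_+$ and $F_-$. Replace the inputs of each copy by the output clusters of the gate's input variables. All copies share the same static leaders. The resulting game has linear size and bounded in-degree, and it satisfies Assumption 2.

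Consider an $\varepsilon$-NE. By the first part of Lemma 6, all outputs lie in $U$. The second part then applies to every copy. Decode an output $x$ as $1$ if $\pi(x)\ge3/4$, as $0$ if $\pi(x)\le-3/4$, and as $\bot$ otherwise.

If $|s|\ge3/4$, then $F_+(s)=F_-(s)=\operatorname{sgn}s$. For every $s$, either $F_+(s)=1$ or $F_-(s)=-1$. Hence the PURIFY constraints hold. Also, $F_{\mathrm N}=1$ if both arguments are at most $-3/4$, and $F_{\mathrm N}=-1$ if either is at least $3/4$. Hence the NOR constraints hold, and Fact 4 gives hardness.

For rational polynomial $H$, the map $z\mapsto(\operatorname{proj}_\Omega(z_k-\nabla_{z_k}J_k(z)))_k$ is Lipschitz and computable in polynomial time. For such maps, finding a point displaced by at most $\delta$ is in PPAD [21]. By convexity and the projection inequality, at such a point cluster $k$ can gain at most $\delta(\operatorname{diam}\Omega+\|\nabla_{z_k}J_k\|)$. A small constant $\delta$ therefore gives an $\varepsilon$-NE. ■

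## V. Example

The networks obtained from Theorems 2 and 3 may be large. We now show that twelve clusters suffice for nonuniqueness when $h(z)=z^4$.

Identify the plane with $\mathbb C$. Let $\zeta$ be the unit complex number of argument $30^\circ$, and put

$$g(v)=|v|^2v,\qquad C=2g(1-\zeta^2)+g(1-\zeta^5).$$

Then $\operatorname{Re}C>0$ and $|C|<9.3$. Let $a=1+50C/|C|$ and $\omega=|C|/50^3$. Cluster $k$, taken modulo $12$, has as neighbors cluster $k+2$, cluster $k+5$, and a leader at $\zeta^ka$. The weights are proportional to $2$, $1$, and $\omega$.

Consider profiles with $z_k=\zeta^kx$ for even $k$ and $z_k=\zeta^ky$ for odd $k$. Such a profile is an NE exactly when $\Phi(x,y)=(G(x,y),G(y,x))$ vanishes, where

$$G(x,y)=2g\big((1-\zeta^2)x\big)+g(x-\zeta^5y)+\omega g(x-a).$$

The point $(1,1)$ is a zero. It is the only zero with $x=y$. Indeed, $g$ is multiplicative and bijective, so $G(x,x)=0$ reduces to $(g^{-1}(C)+\omega^{1/3})x=\omega^{1/3}a$.

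The derivative of $\Phi$ at $(1,1)$ preserves the perturbations $(\delta,\delta)$ and $(\delta,-\delta)$. It acts on them, respectively, by

$$\delta\mapsto2C\delta+C\bar\delta+Q\delta,\qquad \delta\mapsto2(E+O)\delta+(E-O)\bar\delta+Q\delta.$$

Here $E=2(1-\zeta^2)$, $O=(2+\sqrt3)(1+\zeta^5)$, and $Q=\omega Dg(1-a)$, whose norm is $3|C|/50<0.56$.

A map $\delta\mapsto b\delta+c\bar\delta$ has determinant $|b|^2-|c|^2$ and smallest singular value $\big||b|-|c|\big|$. Since $|C|>\|Q\|$, the first block has positive determinant. For the second block,

$$|E-O|-2|E+O|=\sqrt{8+3\sqrt3}-2\sqrt{4-\sqrt3}>0.62>\|Q\|,$$

so its determinant is negative. Thus $(1,1)$ has index $-1$.

On the other hand, $\operatorname{Re}(\bar xG(x,y))>0$ whenever $|x|\ge|y|$ and $|x|>|a|$. Hence $\Phi$ has degree $1$ on a large product of discs. There must be another zero $(x,y)$, necessarily with $x\ne y$, and $(y,x)$ is a third. The game therefore has at least three NEs.

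With the separable cost $v_1^4+v_2^4$ in place of $(v_1^2+v_2^2)^2$, Theorem 1 shows that the same network has exactly one NE and that law (4) reaches it in finite time.

## VI. Conclusion

Among even, strictly convex, differentiable link costs, separability decides whether placement games on cubes can be tracked on all directed link graphs rooted at the leaders. Any other such cost lets hierarchies approximate arbitrary continuous maps into a ball of one block, and feedback turns this into hysteresis and PPAD-hardness. Of the three costs $z$, $z^2$, and $z^4$ named in [2], only $z^2$ is tractable in this sense in the plane.

The negative results use cycles in the link graph, and they do not rule out tracking in a fixed hierarchy with a strictly convex cost. The approximation theorems give no bound on network size. Finding such bounds, and classifying the costs that are not strictly convex, remain open.
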